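# PERSISTENCE FLAGS UNDER GAUSSIAN NOISE: STABILITY WITHOUT GAPS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A persistence flag orders the directions of a dynamical system by decay rate. The known stability bound for the flag of a fitted operator needs diagonalizability, separated decay times and an unchanged signature. We show that noise can replace these hypotheses, even for time-varying operators. Take any sequence of real $d\times d$ matrices of norm at most one, and add fresh, independent Gaussian noise of size $\sigma\le1$ at each step. We prove that the $i$th and $j$th growth rates of the product differ by at least $\sigma^2|i-j|/(d(1+3\sigma^2))$. The constant is sharp as $\sigma\to0$. We then prove a $\sin\Theta$ theorem with no spectral hypothesis. If two sequences, both independent of the noise, are $\varepsilon$-close and receive the same noise, then level $k$ of one flag lies within angle $O(\varepsilon)$ of level $j\ge k$ of the other. The implied constant is polynomial in $1/\sigma$, in $d/(j-k+1)$ and in the inverse failure probability, and has no other dependence on $d$. As a result, the normalized chordal distance between complete noisy flags is Hölder continuous in mean square, uniformly in the dimension.

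## 1 INTRODUCTION

Ensembles of simulations are often compared through their slowest modes. Anonymous (2027) represents a fitted operator by its *persistence-ordered invariant flag*, the nested invariant subspaces of its largest eigenvalue moduli, and compares flags with a chordal distance. The stability bound there grows with the squared eigenvector condition number and the inverse square of the smallest modulus gap. Changes of signature, the grouping tolerance and nonlinear dynamics are left open. These restrictions matter most for large systems, since $d$ moduli in $[0,1]$ cannot all be more than about $1/d$ apart.

For a forced or nonlinear system, one operator is replaced by a sequence of propagators or tangent maps. The persistence flag becomes the fast Oseledets flag, and its perturbation theory again relies on gaps. Duarte & Klein (2015) obtain moduli of continuity from gaps and large deviation estimates. Backes & Poletti (2015) show qualitatively that the subspaces are continuous when the exponents are. Zaidan (2026) bounds angles through the convergence of finite-time volume growth.

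Noise is a known remedy. In fixed dimension, exponents and Oseledets spaces are recovered as suitable additive noise vanishes (Ledrappier & Young, 1991; Froyland et al., 2015). The closest results to ours concern gaps. Atnip et al. (2023) showed that noise opens a gap uniformly over all bounded sequences. Bednarski et al. (2025) obtained a gap of order $\sigma^2$ for absolutely continuous noise, with a constant that depends on the dimension. For a single noisy matrix, Banks et al. (2023) bound the eigenvector conditioning by a polynomial in $d$. Much finer results hold for pure noise (Newman, 1986; Hanin & Paouris, 2021), where rotation invariance is available. We know of no stability bound for the flags of general noisy products that is uniform in the dimension.

**Contributions.** All results concern operators of norm at most one, with Gaussian noise that is independent across steps and independent of the operators.

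1. We bound every gap between growth rates from below, with the optimal dependence on $\sigma\le1$ and $d$ and an asymptotically sharp constant (Thm. 1).
2. For two sequences that share the noise, we prove an operator-norm analogue of the theorem of Davis & Kahan (1970). The fraction of levels between the two compared subspaces takes the place of the spectral gap (Thm. 2).
3. We deduce dimension-free continuity of the chordal flag distance and a dimension-free rate for computing the flag (Cor. 1). For a constant operator, each level with a modulus gap is recovered as $\sigma\to0$ (Prop. 2).

Sec. 2 states the results and sec. 3 gives examples. The appendices contain the proofs.

## 2 METHODS

### 2.1 OPERATORS WITH NOISE

Let $A_1,A_2,\ldots\in\mathbb R^{d\times d}$ satisfy $\|A_t\|\le1$, where $A_t$ acts $t$ steps in the past. Any bounded sequence can be rescaled to this form. No stationarity, invertibility or normality is assumed. The sequence is deterministic, which covers random sequences independent of the noise by conditioning.

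Let $G_1,G_2,\ldots$ be independent matrices with independent $N(0,1/d)$ entries, so that $\|G_t\|$ is of order one. For $0<\sigma\le1$, set

$$B_t=A_t+\sigma G_t,\qquad M_n=B_1B_2\cdots B_n,\qquad M_0=I.$$

Each $B_t$ is almost surely invertible. We write $s_1\ge\cdots\ge s_d$ for singular values. For a matrix $Y$, let $D_i(Y)$ be the distance from its $i$th column to the span of the earlier columns.

### 2.2 PERSISTENCE FLAG OF A NOISY SEQUENCE

**Definition 1 (Flag after $n$ steps).** Let $F_1\subset\cdots\subset F_{d-1}$ be a complete flag, independent of $G_1,\ldots,G_n$. The *persistence flag after $n$ steps* is $\mathcal V_k=M_nF_k$, with orthogonal projectors $\Pi_k$.

For complete flags, the chordal distance of Anonymous (2027) is

$$d_{\mathcal{FL}}(\mathcal V,\mathcal V')^2=\sum_{k=1}^{d-1}\tfrac12\|\Pi_k-\Pi_k'\|_F^2 .$$

Its mean for two independent uniformly random flags is $(d^2-1)/6$, so we normalize it by $d^2$.

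### 2.3 NOISE SEPARATES THE GROWTH RATES

**Theorem 1 (Repulsion of growth rates).** *Put $\omega=\sigma^2/(d(1+3\sigma^2))$. Let $1\le i<j\le d$ and $h=j-i$, and let $O$ be an independent Haar orthogonal matrix. For all $n\ge1$ and $\theta\in[0,1]$,*

$$\mathbb E\left(\frac{D_j(M_nO)}{D_i(M_nO)}\right)^{\theta h}\le \exp\big(-\theta(1-\theta)\,\omega h^2n\big).\tag{1}$$

*Moreover, almost surely,*

$$\liminf_{n\to\infty}\frac1n\log\frac{s_i(M_n)}{s_j(M_n)}\ \ge\ \frac{\sigma^2\,(j-i)}{d\,(1+3\sigma^2)}.\tag{2}$$

*Proof sketch.* A volume identity shows that the left side of (1) equals one at $\theta=1$. Given all the frames of the QR iteration, the diagonal entries of the triangular factors are independent. Their logarithms have variance at least $\omega$ under every relevant exponential tilt. Strong convexity in $\theta$ then gives (1). Details are in sec. B. □

When Lyapunov exponents exist, (2) says that $\lambda_i-\lambda_j\ge\omega(j-i)$.

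**Remark 1 (Origins).** The volume identity is a case of Harish-Chandra's symmetry of spherical functions (Helgason, 1984). Bounding exponents through entropy or Fisher information is an established idea (Ledrappier, 1984; Bedrossian et al., 2022). Here the conditional law of the QR diagonal makes the bound explicit at all levels.

### 2.4 STABILITY OF THE FLAG

Let $(A_t')$ be a second sequence with $\|A_t'\|\le1$ and $\|A_t-A_t'\|\le\varepsilon\le1$ for all $t$. Put $B_t'=A_t'+\sigma G_t$, with the **same** $G_t$. Primes mark the objects built from this sequence, and its initial flag may be different. Write $\tilde\varepsilon=\varepsilon\log^4(e/\varepsilon)$, with $\tilde\varepsilon=0$ if $\varepsilon=0$.

**Theorem 2 (A $\sin\Theta$ theorem without gaps).** *There is an absolute constant $C$ such that the following holds. Let $1\le k\le j<d$, $m=j-k+1$, $g=m/d$ and $n\ge1$.*

*(a) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

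$$\|(I-\Pi_j)\Pi_k'\|\le \frac{C}{(\delta\sigma g)^{100}}\Big(\varepsilon+e^{-\sigma^2gn/32}\Big).$$

*(b) If $m\ge480$, then*

$$\mathbb E\,\|(I-\Pi_j)\Pi_k'\|\le \frac{C}{(\sigma g)^{5}}\Big(\tilde\varepsilon+e^{-\sigma^2gn/32}\Big).$$

The left side is the sine of the largest angle from $\mathcal V'_k$ to $\mathcal V_j$. Taking $j=k$ gives a bound for each single level that is linear in $\varepsilon$ and polynomial in $d$. If $j-k$ is a fixed fraction of $d$, the bound does not depend on $d$ at all.

*Proof sketch.* A telescoping identity bounds the angle by a sum of ratios, each comparing slow growth under $M_t$ with fast growth under $M_t'$. One noisy step puts each flag in general position, which reduces these ratios to singular values. Thm. 1 makes them decay exponentially. A determinant estimate compares the two products without a loss that is exponential in $t$. Details are in secs. C and D. □

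**Proposition 1 (The limit flag).** *For each fixed initial flag, $\mathcal V$ converges almost surely as $n\to\infty$. The limit does not depend on the initial flag, and it is also the limit of the flags of leading left singular subspaces of $M_n$. Thm. 2 holds for the limit flags with the exponential terms removed.*

**Corollary 1 (Dimension-free continuity).** *There are absolute constants $C,c>0$ such that, for all $d$ and $n$,*

$$\frac{\mathbb E\,d_{\mathcal{FL}}(\mathcal V,\mathcal V')^2}{d^2}\le C\left(\min\Big\{\frac{\varepsilon^{c}}{\sigma},\ \frac{\tilde\varepsilon^{1/6}}{\sigma}+\frac1d\Big\}+\frac{\log(en)}{\sigma^2n}\right).$$

*For the limit flags, the last term is absent.*

Both are proved in sec. E.

### 2.5 FINDING THE FLAG

**Algorithm 1** Flag of a sequence with shared noise

**Require:** $A_1,\ldots,A_n$, noise level $\sigma$, and matrices $G_1,\ldots,G_n$ common to the whole ensemble

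1. $Q\leftarrow I$
2. **for** $t=n,\ldots,1$: $Q\leftarrow$ orthogonal factor in the QR decomposition of $(A_t+\sigma G_t)Q$
3. **return** the spans of the leading columns of $Q$

This is the QR method of Benettin et al. (1980) with added noise. A single fitted operator corresponds to $A_t=A$, and no grouping tolerance is needed.

Apply Cor. 1 with $\varepsilon=0$, starting one flag at the limit flag of $(B_t)_{t>n}$. It shows that $n$ steps reach the limit with normalized mean squared error $O(\log(en)/(\sigma^2n))$ in every dimension. The distance $(\mathbb E\,d_{\mathcal{FL}}^2)^{1/2}$ is an $L^2$ distance between random projectors, so Gaussian kernels built on it remain positive definite.

**Proposition 2 (Separated levels are recovered).** *Let $A_t=A$ have eigenvalue moduli $\rho_1\ge\cdots\ge\rho_d$ with $\rho_k>\rho_{k+1}$. Let $\Pi_k^A$ project onto the invariant subspace of the $k$ largest. There is a constant $K_A$ such that the limit flag satisfies $\|\Pi_k-\Pi_k^A\|\le K_A\,\sigma\sqrt{\log(1/\sigma)}$ with probability tending to one as $\sigma\to0$.*

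The proof is in sec. E.

## 3 EXAMPLES

**The constant in (2) is sharp.** Take $A_t=I$. By rotation invariance,

$$\lambda_1+\cdots+\lambda_p=\tfrac12\,\mathbb E\log\det\big(I+\sigma(K+K^\top)+\sigma^2H^\top H\big),$$

where $H$ holds the first $p$ columns of $G_1$ and $K$ is its leading $p\times p$ block. We have $\mathbb E\operatorname{tr}H^\top H=p$ and $\mathbb E\operatorname{tr}(K+K^\top)^2=2p(p+1)/d$. For fixed $d$, the sum is therefore $\frac{\sigma^2}{2}\big(p-p(p+1)/d\big)+o(\sigma^2)$. Hence

$$\lambda_i-\lambda_j=\sigma^2(j-i)/d+o(\sigma^2).$$

To leading order, no sequence of contractions has smaller gaps than the identity.

**Noise is needed.** Let $A=\operatorname{diag}(1-\varepsilon i/d)_{i\le d}$, and let $A'$ have the same entries in reverse order. Then $\|A-A'\|\le\varepsilon$, but their noiseless flags satisfy $d_{\mathcal{FL}}^2=\lfloor d^2/4\rfloor$.

**The noise must be shared.** For $A_t=A_t'=I$ with independent noises, the two limit flags are independent and uniformly distributed.

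## 4 CONCLUSION

Fresh Gaussian noise gives every bounded sequence of operators a complete persistence flag, and separates its growth rates at an explicit, asymptotically optimal rate. With shared noise, this flag is stable through decay-time crossings and changes of signature, with no condition number in the bound. In the normalized chordal distance, both the modulus of continuity and the number of steps needed are independent of the dimension.

**Limitations and future work.** The theorems concern the flag of the noisy sequence. Its relation to the noiseless flag is proved only in Prop. 2, whose constant depends on $A$. The noise is Gaussian and renewed at each step, and the perturbation may not depend on it. The powers in Thm. 2 and the Hölder exponents in Cor. 1 are not optimized. The constants are too large to serve as numerical error bars.

## REFERENCES

Anonymous. Comparing dynamical operators with flags. Submission to ICLR, 2027.

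J. Atnip, G. Froyland, C. González-Tokman, and A. Quas. Universal gap growth for Lyapunov exponents of perturbed matrix products. Preprint, 2023.

L. Backes and M. Poletti. Continuity of Lyapunov exponents is equivalent to continuity of Oseledets subspaces. arXiv:1511.08423, 2015.

J. Banks, J. Garza-Vargas, A. Kulkarni, and N. Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 23, 2023.

S. Bednarski, J. DeWitt, and A. Quas. Preprint on singular value gaps of noisy matrix products, 2025. (Cited from memory.)

J. Bedrossian, A. Blumenthal, and S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.*, 227, 2022.

G. Benettin, L. Galgani, A. Giorgilli, and J.-M. Strelcyn. Lyapunov characteristic exponents for smooth dynamical systems and for Hamiltonian systems. *Meccanica*, 15, 1980.

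C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7, 1970.

P. Duarte and S. Klein. Continuity of the Oseledets decomposition. arXiv:1507.02972, 2015.

G. Froyland, C. González-Tokman, and A. Quas. Stochastic stability of Lyapunov exponents and Oseledets splittings for semi-invertible matrix cocycles. *Comm. Pure Appl. Math.*, 68, 2015.

N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53, 2011.

B. Hanin and G. Paouris. Non-asymptotic results for singular values of Gaussian matrix products. *Geom. Funct. Anal.*, 31, 2021.

S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

F. Ledrappier. Quelques propriétés des exposants caractéristiques. *Lecture Notes in Math.*, 1097, 1984.

F. Ledrappier and L.-S. Young. Stability of Lyapunov exponents. *Ergodic Theory Dynam. Systems*, 11, 1991.

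R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

C. M. Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 103, 1986.

A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.*, 28, 2006.

A. Zaidan. Effective multiplicative ergodic theorems for Banach space cocycles. arXiv:2610.31921, 2026.

## A NOTATION

The letters $C,c$ denote positive absolute constants that may change from line to line. For a random variable $Y$ and $q>0$, put $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. This quantity increases with $q$ and obeys Hölder's inequality for all positive exponents.

The matrix $\Gamma$ is a copy of $G_1$ independent of everything else. The standard bound $\mathbb P(\|\Gamma\|>2+x)\le e^{-dx^2/2}$ gives $[\|\Gamma\|]_q\le C$ for $q\le d$.

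## B REPULSION OF GROWTH RATES

**Lemma 1 (Volume identity).** *For invertible $M$, Haar $O$ and $h=j-i\ge1$, we have $\mathbb E\,(D_j(MO)/D_i(MO))^h=1$.*

*Proof.* Let $L$ be an invertible map between $p$-dimensional Euclidean spaces, and let $u$ be a uniform unit vector. Computing the volume of $\{x:|Lx|\le1\}$ in polar coordinates gives

$$\mathbb E|Lu|^{-p}=1/|\det L|.\tag{3}$$

Let $E_r$ be the span of the first $r$ columns of $O$, and condition on $E_{i-1}$ and $E_j$. The columns $o_i,\ldots,o_j$ form a Haar frame of $E_j\ominus E_{i-1}$, which has dimension $h+1$. Let $L:E_j\ominus E_{i-1}\to ME_j\ominus ME_{i-1}$ be the map induced by $M$. Then

$$D_i=|Lo_i|,\qquad D_j=\frac{|\det L|}{|\det(L|_{o_j^\perp})|}=\frac1{|L^{-\top}o_j|}.$$

Given $o_j$, the vector $o_i$ is uniform in the $h$-dimensional space $o_j^\perp$. By (3), $\mathbb E[D_i^{-h}\mid o_j]=D_j/|\det L|$. A second use of (3) gives

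$$\mathbb E(D_j/D_i)^h=\frac{\mathbb E|L^{-\top}o_j|^{-(h+1)}}{|\det L|}=1.\qquad\square$$

**Lemma 2 (Strong convexity).** *Let $|a|\le1$, $v=\sigma^2/d$ and $\psi_a(x)=\log\int_0^\infty r^xe^{-(r-a)^2/2v}\,dr$. Then $\psi_a''\ge\omega$ on $[0,d-1]$.*

*Proof.* We have $\psi_a''(x)=\operatorname{Var}(y)$, where $y=\log r$ has density proportional to $e^{-U}$ with

$$U(y)=-(x+1)y+(e^y-a)^2/2v .$$

Integration by parts gives $\mathbb EU'=0$, $\mathbb E[yU']=1$ and $\mathbb E(U')^2=\mathbb EU''$. By Cauchy–Schwarz, $\operatorname{Var}(y)\ge1/\mathbb EU''$.

The relation $\mathbb EU'=0$ reads $\mathbb Er^2=a\,\mathbb Er+v(x+1)$. Since $ar\le(1+r^2)/2$, we get $\mathbb Er^2\le1+2v(x+1)$. Therefore

$$\mathbb EU''=\frac{2\mathbb Er^2-a\mathbb Er}{v}=x+1+\frac{\mathbb Er^2}{v}\le3(x+1)+\frac1v\le\frac1\omega.\qquad\square$$

*Proof of Thm. 1.* Put $Q_n=O$, and factor $B_tQ_t=Q_{t-1}R_t$ with $Q_{t-1}$ orthogonal and $R_t$ upper triangular with positive diagonal. Then $M_nO=Q_0R_1\cdots R_n$, so $D_l:=D_l(M_nO)=\prod_t(R_t)_{ll}$.

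*Step 1: the conditional law.* In the coordinates $Y=QR$, Lebesgue measure is a constant multiple of $\prod_lR_{ll}^{d-l}\,dR\,dQ$, with $dQ$ Haar measure (Muirhead, 1982, Thm. 2.1.13). Given $Q_t$ and the earlier steps of the iteration, the pair $(Q_{t-1},R_t)$ thus has density proportional to

$$\prod_l(R_t)_{ll}^{d-l}\,\exp\Big(-\frac{\|R_t-Q_{t-1}^\top A_tQ_t\|_F^2}{2v}\Big).$$

Let $\mathcal Q=(Q_0,\ldots,Q_n)$. Given $\mathcal Q$, all the variables $(R_t)_{ll}$ are independent. Their densities on $(0,\infty)$ are proportional to $r^{d-l}e^{-(r-a_{tl})^2/2v}$, where $a_{tl}=(Q_{t-1}^\top A_tQ_t)_{ll}\in[-1,1]$.

*Step 2: convexity.* Let $\Psi(\theta)=\log\mathbb E[(D_j/D_i)^{\theta h}\mid\mathcal Q]$. By Step 1,

$$\Psi(\theta)=\sum_{t=1}^n\Big(\psi_{a_{tj}}(d-j+\theta h)-\psi_{a_{tj}}(d-j)+\psi_{a_{ti}}(d-i-\theta h)-\psi_{a_{ti}}(d-i)\Big).$$

For $\theta\in[0,1]$, every argument lies in $[d-j,d-i]$. Lemma 2 gives $\Psi''\ge2\omega h^2n$. As $\Psi(0)=0$,

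$$\Psi(\theta)\le\theta\Psi(1)-\theta(1-\theta)\omega h^2n .$$

By Jensen's inequality and Lemma 1, $\mathbb Ee^{\theta\Psi(1)}\le(\mathbb Ee^{\Psi(1)})^\theta=1$. This proves (1).

*Step 3: singular values.* Fix $\eta\in(0,1)$. Markov's inequality and (1) with $\theta=\eta/2$ give

$$\mathbb P\big(\log(D_i/D_j)\le(1-\eta)\omega hn\big)\le e^{-\eta^2\omega h^2n/4},$$

which is summable in $n$. Let $W$ hold the top $p$ right singular vectors of $M_n$, and let $O_p$ hold the first $p$ columns of $O$. Then

$$|\det(W^\top O_p)|\le\frac{D_1\cdots D_p}{s_1(M_n)\cdots s_p(M_n)}\le1 .$$

The logarithm of the left side is integrable, and its law does not depend on $n$. By Borel–Cantelli it is $o(n)$ almost surely. Thus $\log D_l-\log s_l(M_n)=o(n)$ for every $l$, and (2) follows. □

We will use (1) with $M_n\Gamma$ in place of $M_nO$. The matrix $\Gamma$ has the law of $\Gamma O$, so it acts as one extra step with zero mean. That step adds a convex term to $\Psi$, and the proof is unchanged. Taking $\theta=1/2$ gives, for all $n\ge0$,

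$$\big[D_{i+h}(M_n\Gamma)/D_i(M_n\Gamma)\big]_{h/2}\le e^{-\omega hn/2}.\tag{4}$$

## C GENERAL POSITION AND VOLUMES

Lemmas 3 and 4 adapt the oversampling argument of randomized linear algebra (Halko et al., 2011) to matrices with an arbitrary mean. The test vector in Lemma 3 follows Sankar et al. (2006).

**Lemma 3 (Rectangular matrices).** *Let $p,b\ge1$ with $p+b-1\le d$. Let $Y$ be a $(p+b-1)\times p$ matrix with independent Gaussian entries of variance $\sigma^2/d$ and arbitrary means. Then $[1/s_p(Y)]_{b/2}\le Cd/(\sigma b)$.*

*Proof.* Put $q=b/2$ and $P=(Y^\top Y)^{-1}$. For a fixed unit vector $u$, the number $(u^\top Pu)^{-1/2}$ is the distance from $Yu$ to $Y(u^\perp)$. Given the restriction of $Y$ to $u^\perp$, it is the length of a shifted Gaussian vector in $b$ dimensions. A shift can only decrease the Gaussian measure of a centered ball. Hence, for a chi variable $\chi_b$ with $b$ degrees of freedom,

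$$[(u^\top Pu)^{1/2}]_q\le\frac{\sqrt d}{\sigma}[1/\chi_b]_q\le\frac{C\sqrt d}{\sigma\sqrt b}.$$

The last step is Stirling's formula applied to the moments of $\chi_b$.

Now let $\xi$ be an independent standard Gaussian vector in $\mathbb R^p$. Let $\xi_1$ be its coordinate along the last right singular vector of $Y$, which is standard Gaussian and independent of $Y$. Since $(\xi^\top P\xi)^{1/2}\ge|\xi_1|/s_p(Y)$,

$$[\xi_1]_q\,[1/s_p(Y)]_q\le[|\xi|]_q\,\frac{C\sqrt d}{\sigma\sqrt b}.$$

Finally, $[\xi_1]_q\ge c\sqrt b$ and $[|\xi|]_q\le C\sqrt d$. □

**Lemma 4 (One noisy step).** *Fix an invertible matrix $M$, a subspace $\mathcal W$ of dimension $k<d$, and $b\ge1$. Let $B=A+\sigma G$ with $\|A\|\le1$ and $G$ distributed as $G_1$. In each case below there is a random variable $\zeta$ with $[\zeta]_{b/4}\le Cd/(\sigma b)$.*

*(i) If $k\ge1$ and $k+b-1\le d$, then $|MBw|\ge s_{k+b-1}(M)\,|w|/\zeta$ for all $w\in\mathcal W$. This also holds for $k=d$.*

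*(ii) If $b\le k+1$ and $\Pi$ projects onto $MB\mathcal W$, then $\|(I-\Pi)M\|\le\zeta\,s_{k-b+2}(M)$.*

*Proof.* Let $V$ be an orthonormal basis matrix of $\mathcal W$, and let $W_p$ hold the top $p$ right singular vectors of $M$.

For (i), take $p=k+b-1$. We have $|MBw|\ge s_p(M)|W_p^\top Bw|$, and Lemma 3 applies to $W_p^\top BV$.

For (ii), take $p=k-b+1$. The case $p=0$ is trivial. Otherwise $Y=W_p^\top BV$ has a right inverse $Y^\dagger$ of norm $1/s_p(Y)$. For a unit vector $x$, put $y=BVY^\dagger W_p^\top x$. Then $(I-\Pi)My=0$ and $W_p^\top(x-y)=0$, so

$$|(I-\Pi)Mx|\le|M(x-y)|\le s_{p+1}(M)\big(1+\|B\|/s_p(Y)\big).$$

Apply Lemma 3 to $Y^\top$ and use Hölder's inequality. □

Apply Lemma 4 with $B=\Gamma$ and coordinate subspaces. The number $D_i(M\Gamma)$ equals $|M\Gamma w|$ for some $w\in\operatorname{span}(e_1,\ldots,e_i)$ with $|w|\ge1$. It is also at most $\|(I-\Pi)M\|\,\|\Gamma\|$, where $\Pi$ projects onto the first $i-1$ columns of $M\Gamma$. Hence, for $b\le i\le d-b+1$,

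$$\Big[\frac{s_{i+b-1}(M)}{D_i(M\Gamma)}\Big]_{b/8}\le\frac{Cd}b,\qquad\Big[\frac{D_i(M\Gamma)}{s_{i-b+1}(M)}\Big]_{b/8}\le\frac{Cd}b.\tag{5}$$

**Lemma 5 (Comparing volumes).** *Let $\Lambda_p(M)=\sum_{i\le p}\log D_i(M\Gamma)$ and $0<\varepsilon\le1$. For all $p\le d$ and $t\ge0$,*

$$\mathbb E\,|\Lambda_p(M_t)-\Lambda_p(M_t')|\le C\,t\,d\,\frac{\varepsilon}{\sigma}\log^2(e/\varepsilon).$$

*Proof.* Let $\Gamma_p$ hold the first $p$ columns of $\Gamma$, and let $\Xi$ be an independent standard Gaussian $p\times d$ matrix. The average of $\log|\det(\Xi M\Gamma_p)|$ over $\Xi$ equals $\Lambda_p(M)$ plus a constant independent of $M$. So it suffices to prove the bound for $\log|\det(\Xi M\Gamma_p)|$.

Replace the factors $B_u$ by $B_u'$ one at a time. At step $u$, the products to the left and right have rank $p$ and are independent of $G_u$. Condition on them, and let $W$ and $V$ be orthonormal bases of their row and column spaces, respectively. The change at this step is $\log|\det Y'|-\log|\det Y|$, where $Y=W^\top B_uV$ and $Y'=W^\top B'_uV$. As $\|Y-Y'\|\le\varepsilon$, Weyl's inequality bounds its absolute value by

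$$\sum_{l=1}^p\log\Big(1+\frac{\varepsilon}{s_l(Y)}\Big)+\sum_{l=1}^p\log\Big(1+\frac{\varepsilon}{s_l(Y')}\Big).$$

Both matrices satisfy, for $1\le b\le p$ and $z>0$,

$$\mathbb P\big(1/s_{p-b+1}>z\big)\le Cd/(\sigma bz).$$

For $b\ge2$, delete $b-1$ columns and use interlacing, Lemma 3 and Markov's inequality. For $b=1$, use Sankar et al. (2006, Thm. 3.3): a $p\times p$ matrix with independent Gaussian entries of variance $\nu^2$ and any mean satisfies $\mathbb P(\|Y^{-1}\|\ge z)\le2.35\sqrt p/(\nu z)$.

With $x=C\varepsilon/\sigma$, each of the two sums therefore has mean at most

$$\int_0^\infty\sum_{b=1}^d\min\Big(1,\frac{xd}{bw}\Big)\frac{dw}{1+w}\le dx+d\int_x^\infty\frac{x\,(1+\log(w/x))}{w(1+w)}\,dw\le Cdx\log^2(e+1/x).$$

Summing over $u\le t$ proves the lemma. □

## D STABILITY BOUNDS

*Proof of Thm. 2.* Put $X=\|(I-\Pi_j)\Pi_k'\|$ and $\alpha=\sigma^2g/32$. For $0\le t\le n$, let $\mathcal V(t)=B_{t+1}\cdots B_nF$ be the flag $t$ steps in the past, and define $\mathcal V'(t)$ likewise. Set

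$$S_t=(I-\Pi_j)M_t,\qquad\tau_t=\max\{|w|/|M_t'w|:\ 0\ne w\in\mathcal V_k'(t)\},$$

$$K_t=(1+\|B_t\|)\,\|S_{t-1}\|\,\tau_t\qquad(t\ge1).$$

*Step 1: telescoping.* Let $w_0\in\mathcal V_k'$ be a unit vector, and define $w_t\in\mathcal V'_k(t)$ by $M_t'w_t=w_0$. Then $|w_t|\le\tau_t$ and $w_{t-1}=B_t'w_t$. For $1\le N\le n$,

$$w_0=M_Nw_N+\sum_{t=1}^NM_{t-1}(B_t'-B_t)w_t .$$

The noise cancels in $B_t'-B_t$. Applying $I-\Pi_j$ gives

$$X\le K_N+\varepsilon\sum_{t=1}^NK_t.\tag{6}$$

*Step 2: reduction to singular values.* Let $b=\lceil m/10\rceil$, so that $d/b\le10/g$. Fix $t$, and write $M=M_{t-1}$ and $M'=M'_{t-1}$. These matrices and the flags $\mathcal V(t),\mathcal V'(t)$ are jointly independent of $G_t$. Condition on them. Lemma 4(ii) for $\mathcal V_j(t)$ and Lemma 4(i) for $\mathcal V'_k(t)$ give

$$K_t\le(1+\|B_t\|)\,\zeta\zeta'\,\frac{s_{j-b+2}(M)}{s_{k+b-1}(M')},\qquad[\zeta]_{b/4},\ [\zeta']_{b/4}\le\frac C{\sigma g}.$$

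*Step 3: decay.* Put

$$h=m-5(b-1)>m/2,\qquad \mathcal I=\{k+2b-2,\ldots,k+3b-3\}.$$

The set $\mathcal I$ has $b$ elements. Every $i\in\mathcal I$ satisfies

$$i-b+1\ge k+b-1\ge1,\qquad i+h+b-1\le j-b+2\le d .$$

Write $D_i=D_i(M\Gamma)$, $D_i'=D_i(M'\Gamma)$ and $\Delta_{t-1}=b^{-1}\sum_{i\in\mathcal I}\log(D_i/D_i')$. Since singular values are ordered,

$$\frac{s_{j-b+2}(M)}{s_{k+b-1}(M')}\le e^{\Delta_{t-1}}\prod_{i\in\mathcal I}\left(\frac{s_{i+h+b-1}(M)}{D_{i+h}}\cdot\frac{D_{i+h}}{D_i}\cdot\frac{D_i'}{s_{i-b+1}(M')}\right)^{1/b}.$$

The product splits into three geometric means. By (5) and Hölder's inequality, the first and third have $[\,\cdot\,]_{b/8}\le C/g$. For the second, note that $h/2\ge b/8$ and $\omega h/2\ge\sigma^2m/(16d)=2\alpha$. By (4), it has $[\,\cdot\,]_{b/8}\le e^{-2\alpha(t-1)}$.

Together with the three random factors from Step 2, we have six factors controlled in $[\,\cdot\,]_{b/8}$. Hölder's inequality gives

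$$K_t\le e^{\Delta_{t-1}}Z_t,\qquad[Z_t]_{b/48}\le C\sigma^{-2}g^{-4}e^{-2\alpha t}.\tag{7}$$

*Step 4: comparing the two products.* If $\varepsilon>0$, let $N=\min\{n,\lceil\alpha^{-1}\log(e/\varepsilon)\rceil\}$. If $\varepsilon=0$, let $N=n$. In both cases $e^{-\alpha N}\le\varepsilon+e^{-\alpha n}$.

Let $\mathcal E$ be the event that $|\Delta_t|\le1$ for all $t<N$. It is certain if $\varepsilon=0$. Otherwise, $b\Delta_t$ is the difference of two quantities of the form $\Lambda_p(M_t)-\Lambda_p(M_t')$. Lemma 5 and Markov's inequality give

$$\mathbb P(\mathcal E^c)\le\frac{CN^2\varepsilon\log^2(e/\varepsilon)}{\sigma g}\le\frac{C\tilde\varepsilon}{\sigma^5g^3}.\tag{8}$$

On $\mathcal E$, (6) and (7) yield

$$X\le e\Big(Z_N+\varepsilon\sum_{t\le N}Z_t\Big).\tag{9}$$

*Step 5: part (b).* If $m\ge480$, then $b\ge48$, so (7) bounds $\mathbb EZ_t$. Since $X\le1$, (8) and (9) give

$$\mathbb EX\le C\sigma^{-5}g^{-3}\tilde\varepsilon+C\sigma^{-2}g^{-4}\big(e^{-\alpha N}+\varepsilon/\alpha\big).$$

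This proves (b).

*Step 6: part (a).* For every $m$, (7) holds with exponent $1/48$. Hence, for $z>0$,

$$\mathbb P\big(Z_t>ze^{-\alpha t}\text{ for some }t\le n\big)\le\frac C\alpha\Big(\frac{\sigma^{-2}g^{-4}}{z}\Big)^{1/48}.$$

This is at most $\delta/2$ for $z=C\sigma^{-2}g^{-4}(\delta\alpha)^{-48}$. If the bound in (8) is also at most $\delta/2$, then (9) shows that, with probability at least $1-\delta$,

$$X\le\frac{Cz}{\alpha}(\varepsilon+e^{-\alpha n})\le C\delta^{-48}\sigma^{-100}g^{-53}(\varepsilon+e^{-\alpha n}).$$

If the bound in (8) exceeds $\delta/2$, then $\tilde\varepsilon\le C\sqrt\varepsilon$ forces $\varepsilon\ge c(\delta\sigma^5g^3)^2$. In that case the right side of (a) exceeds one once $C$ is large, and there is nothing to prove. □

## E LIMIT FLAG, CHORDAL DISTANCE AND CONSISTENCY

*Proof of Prop. 1.* Apply Thm. 2(a) with $\varepsilon=0$, $j=k$ and $\delta=(n+1)^{-2}$ to the initial flags $F$ and $B_{n+1}F$. For subspaces of equal dimension, $\|(I-\Pi_k)\Pi_k'\|=\|\Pi_k-\Pi'_k\|$. By Borel–Cantelli, the increments of $\Pi_k$ in $n$ are almost surely summable. The same argument with two fixed initial flags shows that their limits agree.

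The limit flag is the image under $M_n$ of the limit flag of $(B_t)_{t>n}$, which is independent of $G_1,\ldots,G_n$. So Thm. 2 applies to the limit flags for every $n$, and we may let $n\to\infty$.

Finally, let $U_n$ hold the top $k$ left singular vectors of $M_n$. Lemma 4(ii), with $b=1$ and $B=B_{n+1}$, shows that the limit projector satisfies

$$\|(I-\Pi_k)U_n\|\le\zeta_n\,s_{k+1}(M_n)/s_k(M_n),$$

with $[\zeta_n]_{1/4}$ bounded in $n$. By Borel–Cantelli, $\zeta_n$ grows at most polynomially. The right side therefore tends to zero by (2). □

*Proof of Cor. 1.* Let $\gamma\in(0,1]$ and $m=\lceil\gamma d\rceil$. For each $k$, put $j=\min\{d,k+m-1\}$, with $\Pi_d=I$. Then

$$\tfrac12\|\Pi_k-\Pi_k'\|_F^2=\|(I-\Pi_k)\Pi_k'\|_F^2\le(m-1)+d\,\|(I-\Pi_j)\Pi_k'\|.$$

The last term vanishes if $j=d$. Otherwise apply Thm. 2(a) with $\delta=\gamma/2$ and $g\ge\gamma$. Summing over $k$,

$$d^{-2}\,\mathbb E\,d_{\mathcal{FL}}^2\le2\gamma+C(\gamma^2\sigma)^{-100}\big(\varepsilon+e^{-\sigma^2\gamma n/32}\big).$$

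Choose

$$\gamma=\max\Big\{\frac{\varepsilon^{1/201}}{\sigma},\ \frac{C_1\log(en)}{\sigma^2n}\Big\},$$

with $C_1$ a large absolute constant. If $\gamma>1$, the claim is trivial. Otherwise $\gamma\ge1/n$ and $\sigma^2\ge1/n$, so the right side is at most $C\gamma$. This is the first bound.

For the second, take $m=\max\{480,\lceil\gamma d\rceil\}$ and use Thm. 2(b). This gives

$$d^{-2}\,\mathbb E\,d_{\mathcal{FL}}^2\le\gamma+\frac{480}d+C(\sigma\gamma)^{-5}\big(\tilde\varepsilon+e^{-\sigma^2\gamma n/32}\big).$$

Replace $\varepsilon^{1/201}$ by $\tilde\varepsilon^{1/6}$ in the choice of $\gamma$. For the limit flags, let $n\to\infty$ as in Prop. 1. □

*Proof of Prop. 2.* Let $\mathcal W$ be the range of $\Pi_k^A$. Since $\rho_k>\rho_{k+1}$, there is a real basis in which $A=\operatorname{diag}(T,S)$, the first block acts on $\mathcal W$, and $\|S\|\,\|T^{-1}\|<1$. In this basis, $A+E$ maps the graph of a matrix $Y$ over $\mathcal W$ to the graph of

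$$\big(E_{21}+(S+E_{22})Y\big)\big(T+E_{11}+E_{12}Y\big)^{-1}.$$

Hence there is $K=K(A)$ such that, for all small $\eta$, the ball $\|Y\|\le K\eta$ is preserved whenever $\|E\|\le\eta$.

Let $n=\lceil\sigma^{-3}\rceil$. With probability tending to one, $\max_{t\le n}\|G_t\|\le C\sqrt{\log(1/\sigma)}$. On this event, $M_n\mathcal W$ lies within $O_A(\sigma\sqrt{\log(1/\sigma)})$ of $\mathcal W$.

Now apply Thm. 2(a) with $\varepsilon=0$, $j=k$ and $\delta=\sigma$. With probability at least $1-\sigma$, the subspace $M_n\mathcal W$ lies within $C(d/\sigma^2)^{100}e^{-1/(32d\sigma)}=o(\sigma)$ of level $k$ of the limit flag. The triangle inequality completes the proof. □
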